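# A Short Proof of the Characterization of Exact Linear Programming Lower Bounds on Standard Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedral approximations of de Klerk and Pasechnik yield a sequence of linear programming lower bounds on the minimum of a quadratic form over the unit simplex. Sağol and Yıldırım determined the instances on which one of these bounds is exact. We give a short, self-contained proof of their theorem for all real symmetric matrices. It rests on a single criterion: no bound is exact if and only if the matrix has an entry below the optimal value whose two indices are both tight in the first-order conditions at some optimal solution. One direction follows by computing an expectation, and the other by an exchange argument and a passage to the limit.

**Key words:** Standard quadratic optimization, copositive cone, polyhedral approximations, finite convergence.

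**AMS Subject Classifications:** 90C20, 90C05, 90C26.

## 1 Introduction

Given a real symmetric $n\times n$ matrix $Q$, we consider the standard quadratic optimization problem

$$\text{(StQP)}\qquad \nu(Q):=\min_{x\in\Delta_n}x^TQx, \tag{1}$$

where $\Delta_n:=\{x\in\mathbb R^n_+:e^Tx=1\}$ is the unit simplex. The polyhedral cones of de Klerk and Pasechnik [6] give rise to lower bounds $l_0(Q),l_1(Q),\dots$ on $\nu(Q)$, each the value of a linear program (see also [1]). These bounds converge to $\nu(Q)$, but they need not reach it.

The main theorem of Sağol and Yıldırım [10, Theorem 5.1] describes the matrices for which $l_r(Q)=\nu(Q)$ for some $r$. Their proof rules out exactness for three families of instances, using an induction on $r$, a restriction to a submatrix, and a test vector, respectively. For the remaining instances, it combines block estimates in five cases with the convergence of the hierarchy on a submatrix.

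The question also belongs to the study of Pólya's theorem [9], since $l_r(Q)=\nu(Q)$ exactly when $(e^Tx)^r\,(x^TQx-\nu(Q)(e^Tx)^2)$ has nonnegative coefficients. Castle [2] showed that the zeros on $\Delta_n$ of a form admitting such a multiplier make up a union of faces. Castle, Powers, and Reznick [3] characterized these forms in every degree. We use none of these results.

In this paper, we observe that the three families in [10] share one obstruction, which we call a *witness*. It consists of an optimal solution $x$ and indices $j,k$ such that

$$(Qx)_j=(Qx)_k=\nu(Q)>Q_{jk}.$$

A witness produces a feasible solution of value below $\nu(Q)$ at every level. Conversely, if no level is exact, then a limit of optimal solutions of the relaxations yields a witness. Neither argument distinguishes cases or relies on the convergence of the hierarchy. A short lemma then identifies the matrices having a witness with the sets of [10].

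Several ingredients have precedents. Sampling indices from a point of the simplex is the technique of Nesterov [8] and of de Klerk, Laurent, and Sun [5]. Our use of it extends both the test vector of [10, Proposition 5.5] and the averaging step in [10, Proposition 5.3]. Rescaling lattice points to the simplex goes back to Pólya [9], and exchanging a unit between two coordinates is a standard device (see, e.g., [5, Example 2]). Pairs of tight indices also appear in the irreducibility criterion for copositive matrices in [4].

After fixing notation in Section 1.1, we recall the lower bounds in Section 2 and record their elementary properties in Section 3. The proof occupies Sections 4.1–4.3. Section 4.4, which the proof does not need, concerns individual levels. Section 5 contains final remarks.

### 1.1 Notation

We write $\mathcal S$ for the real symmetric $n\times n$ matrices, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\mathbb N=\{0,1,\dots\}$. The unit vectors are $e_1,\dots,e_n$, their sum is $e$, and $E=ee^T$. The vector $\operatorname{diag}(Q)$ is the diagonal of $Q$, and $\operatorname{Diag}(z)$ is the diagonal matrix with diagonal $z$. The principal submatrix of $Q$ indexed by $V$ is $Q_{VV}$. The support of a vector is the set of indices of its nonzero entries. The set of optimal solutions of (1) is $\Omega(Q)$.

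## 2 Outer Polyhedral Approximations

For $r\in\mathbb N$, let $\Theta_n^r:=\{z\in\mathbb N^n:e^Tz=r+2\}$, and let $\mathcal O_r$ be the convex cone generated by the matrices $zz^T-\operatorname{Diag}(z)$ with $z\in\Theta_n^r$. The lower bound at level $r$ is

$$l_r(Q):=\min\{\langle Q,X\rangle:\langle E,X\rangle=1,\ X\in\mathcal O_r\}.$$

The entries of each generator sum to $(r+1)(r+2)$, so the feasible region is the convex hull of the generators divided by this number. Hence, as in [1],

$$l_r(Q)=\frac{1}{(r+1)(r+2)}\min_{z\in\Theta_n^r}\left(z^TQz-z^T\operatorname{diag}(Q)\right). \tag{2}$$

The sets to be described are

$$\mathcal L_r:=\{Q\in\mathcal S:l_r(Q)=\nu(Q)\},\qquad \mathcal L:=\bigcup_{r\in\mathbb N}\mathcal L_r,\qquad \mathcal L_\infty:=\mathcal S\setminus\mathcal L.$$

## 3 Preliminaries

Given $Q\in\mathcal S$, we define

$$M:=Q-\nu(Q)E,\qquad f(z):=z^TMz-z^T\operatorname{diag}(M).$$

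Then $x^TMx\ge0$ for all $x\in\mathbb R^n_+$, and $\Omega(Q)=\{x\in\Delta_n:x^TMx=0\}$. By (2),

$$l_r(Q)-\nu(Q)=\frac{1}{(r+1)(r+2)}\min_{z\in\Theta_n^r}f(z). \tag{3}$$

The elements of $\Theta_n^r$ are the sums of $r+2$ unit vectors, with repetitions allowed. Expanding the definition of $f$ gives

$$f(e_{i_1}+\dots+e_{i_{r+2}})=2\sum_{s<t}M_{i_si_t}, \tag{4}$$

$$f(w+e_i)=f(w)+2(Mw)_i\qquad\text{for all } w\in\mathbb R^n. \tag{5}$$

The following two facts are standard, and we include their proofs.

**Lemma 3.1** *Let $Q\in\mathcal S$ and $x\in\Omega(Q)$.*

*(i) $Mx\ge0$, and $(Mx)_j=0$ whenever $x_j>0$.*

*(ii) $l_r(Q)\le\nu(Q)$ for each $r\in\mathbb N$.*

**Proof.** (i) For $t>0$, we have $0\le(x+te_j)^TM(x+te_j)=2t(Mx)_j+t^2M_{jj}$. Dividing by $t$ and letting $t\to0$ gives $(Mx)_j\ge0$. The second assertion follows from $\sum_jx_j(Mx)_j=0$.

(ii) Draw $i_1,\dots,i_{r+2}$ independently from the probability distribution $x$. Each term in (4) has expectation $x^TMx=0$, so the minimum in (3) is at most $0$. □

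## 4 Lower Bounds

### 4.1 A Criterion for Membership in $\mathcal L_\infty$

A *witness* for $Q\in\mathcal S$ is a triple $(x,j,k)$ such that

$$x\in\Omega(Q),\qquad (Mx)_j=(Mx)_k=0,\qquad M_{jk}<0. \tag{6}$$

The next two propositions show that $\mathcal L_\infty$ is the set of matrices that have a witness.

**Proposition 4.1** *If $Q$ has a witness, then $Q\in\mathcal L_\infty$.*

**Proof.** Let $(x,j,k)$ be a witness and let $r\in\mathbb N$. Set $i_1=j$ and $i_2=k$, and draw $i_3,\dots,i_{r+2}$ independently from the distribution $x$. Apart from $M_{i_1i_2}=M_{jk}$, each term in (4) has expectation $(Mx)_j$, $(Mx)_k$, or $x^TMx$, and all three are zero. The expectation of (4) is therefore $2M_{jk}<0$. By (3), $l_r(Q)<\nu(Q)$. □

**Proposition 4.2** *If $Q\in\mathcal L_\infty$, then $Q$ has a witness.*

**Proof.** For each $r$, let $z^r$ minimize $f$ over $\Theta_n^r$. By (3) and Lemma 3.1(ii), $f(z^r)<0$. By (4), the support of $z^r$ contains indices $j,k$ with $M_{jk}<0$. We pass to a subsequence along which $j$ and $k$ are constant and $z^r/(r+2)$ converges to some $x\in\Delta_n$. Dividing $f(z^r)<0$ by $(r+2)^2$ and taking the limit gives $x^TMx\le0$. Hence $x\in\Omega(Q)$.

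Choose $i$ with $x_i>0$, and let $w^r:=z^r-e_j\in\mathbb N^n$. Since $w^r+e_i\in\Theta_n^r$, the minimality of $z^r$ gives $f(w^r+e_j)\le f(w^r+e_i)$. By (5), this means

$$(Mw^r)_j\le(Mw^r)_i.$$

Since $w^r/(r+2)\to x$, Lemma 3.1(i) yields $0\le(Mx)_j\le(Mx)_i=0$. The same argument applies to $k$, so $(x,j,k)$ is a witness. □

### 4.2 Auxiliary Sets

It remains to express the criterion in the terms of [10]. Each $Q\in\mathcal S$ partitions the indices into

$$U:=\{i:Q_{ii}=\nu(Q)\},\qquad V:=\{i:Q_{ii}>\nu(Q)\}.$$

Consider the following conditions on $Q$.

**(A)** $V\ne\emptyset$ and $\nu(Q_{VV})=\nu(Q)$. Equivalently, some optimal solution has its support in $V$.

**(B)** There exist $i\in U$ and distinct $j,k\in V$ such that $Q_{ij}=Q_{ik}=\nu(Q)$ and $Q_{jk}<\nu(Q)$.

The sets introduced in [10] are

$$\mathcal S_1:=\{Q\in\mathcal S:U\ne\emptyset\},\qquad \mathcal S_2:=\{Q\in\mathcal S:U=\emptyset\},$$

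$$\mathcal S_1':=\{Q\in\mathcal S_1:\text{(A) or (B) holds}\},\qquad \mathcal S_1'':=\mathcal S_1\setminus\mathcal S_1'.$$

Condition (A) is automatic when $U=\emptyset$. Therefore,

$$\mathcal S_1'\cup\mathcal S_2=\{Q\in\mathcal S:\text{(A) or (B) holds}\}. \tag{7}$$

Applying Lemma 3.1(i) to $e_i\in\Omega(Q)$ for $i\in U$, we also obtain

$$M_{ij}=M_{ji}\ge0\qquad\text{for all } i\in U,\ j=1,\dots,n. \tag{8}$$

**Lemma 4.1** *A matrix $Q\in\mathcal S$ has a witness if and only if (A) or (B) holds.*

**Proof.** Under (B), $(e_i,j,k)$ is a witness. Under (A), take $x\in\Omega(Q)$ with support in $V$ and an index $j$ with $x_j>0$. By Lemma 3.1(i), $\sum_kM_{jk}x_k=0$. This sum has the positive term $M_{jj}x_j$, so it also has a negative term $M_{jk}x_k$. Then $x_k>0$, so $(Mx)_k=0$ and $(x,j,k)$ is a witness.

Conversely, let $(x,j,k)$ be a witness. Since $M_{jk}<0$, the indices $j,k$ are distinct, and they lie in $V$ by (8). Let $y$ be obtained from $x$ by setting the entries indexed by $U$ to zero. By (8), $0\le y^TMy\le x^TMx=0$. If $y\ne0$, then $y/(e^Ty)$ is optimal and (A) holds. If $y=0$, then $x$ has its support in $U$, so $(Mx)_j$ and $(Mx)_k$ are vanishing sums of nonnegative terms. Hence $M_{ij}=M_{ik}=0$ for any $i$ with $x_i>0$, and (B) holds. □

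### 4.3 Descriptions of $\mathcal L$ and $\mathcal L_\infty$

We can now conclude the proof of [10, Theorem 5.1].

**Theorem 4.1 (Sağol and Yıldırım)** *For every $n\ge1$,*

$$\mathcal L=\mathcal S_1''\qquad\text{and}\qquad\mathcal L_\infty=\mathcal S_1'\cup\mathcal S_2.$$

**Proof.** By Propositions 4.1 and 4.2, $Q\in\mathcal L_\infty$ if and only if $Q$ has a witness. By Lemma 4.1 and (7), this holds if and only if $Q\in\mathcal S_1'\cup\mathcal S_2$. Taking complements in $\mathcal S$ gives the first equality. □

**Example 4.1** For $t\ge0$, consider the instance of [10, Example 5.4]:

$$Q=\begin{bmatrix}1&1+t&1+t\\1+t&3&0\\1+t&0&3\end{bmatrix},\qquad Q-E=\begin{bmatrix}0&t&t\\t&2&-1\\t&-1&2\end{bmatrix}.$$

The first row of $Q-E$ is nonnegative and its lower $2\times2$ block is positive definite. Hence $\nu(Q)=1$, $M=Q-E$, and $\Omega(Q)=\{e_1\}$. Since $Me_1=(0,t,t)^T$ and the only negative entries are $M_{23}=M_{32}$, a witness exists exactly when $t=0$. Thus $Q\in\mathcal L$ if and only if $t>0$.

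### 4.4 Description of $\mathcal L_r$

We first recover the description of each level given in [10, Theorem 5.2].

**Corollary 4.1** *For each $r\in\mathbb N$, the set $\mathcal L_r$ is the union of the $n$ polyhedral cones $\{Q\in\mathcal S:Q_{kk}\le l_r(Q)\}$, $k=1,\dots,n$.*

**Proof.** These sets are polyhedral cones by (2). If $Q\in\mathcal L_r$, then $U\ne\emptyset$ by Theorem 4.1, and $Q_{kk}=l_r(Q)$ for $k\in U$. The converse follows from $l_r(Q)\le\nu(Q)\le Q_{kk}$. □

The limit argument of Proposition 4.2 does not specify a level at which the bound becomes exact. If $M$ has no negative entry, then level $0$ suffices by (3) and (4). Otherwise, a level can be obtained by condensing the block estimates of [10, Section 5.3] into one inequality. This also gives a second proof that $\mathcal S_1''\subseteq\mathcal L$.

**Proposition 4.3** *Let $Q\in\mathcal S_1''$, and suppose that $M$ has a negative entry. Define*

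$$\delta:=\nu(Q_{VV})-\nu(Q),\qquad \mu:=\max_jM_{jj},\qquad \rho:=\min\{M_{ij}+M_{ik}:i\in U,\ M_{jk}<0\}.$$

*Then $\delta>0$, $\rho>0$, and $Q\in\mathcal L_r$ whenever $r+2\ge(\mu+2\rho)^2/(8\rho\delta)$.*

**Proof.** By (8), the indices of a negative entry are distinct elements of $V$. Since (A) and (B) fail, $\delta$ and $\rho$ are positive.

Suppose that $z\in\Theta_n^r$ and $f(z)<0$. Write $z=u+v$ with supports in $U$ and $V$, respectively, and let $b:=e^Tv$. By (4), the support of $v$ contains $j,k$ with $M_{jk}<0$, so (8) gives $(Mv)_i\ge\rho$ for each $i\in U$. Moreover, $f(u)=u^TMu\ge0$ and $f(v)\ge\delta b^2-\mu b$. Therefore,

$$0>f(u)+2u^TMv+f(v)\ge2\rho(r+2-b)+\delta b^2-\mu b\ge2\rho(r+2)-\frac{(\mu+2\rho)^2}{4\delta}.$$

The assertion follows from (3) and Lemma 3.1(ii). □

In Example 4.1 with $t>0$, this shows that $r\ge 1/(2t)+2t$ is sufficient for exactness. The condition $r\ge1/(2t)$ is necessary, since $f(re_1+e_2+e_3)=4tr-2$.

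## 5 Concluding Remarks

We derived the theorem of Sağol and Yıldırım from the single criterion (6), using only the identities (4) and (5), the first-order conditions, and the compactness of the simplex. The partition into $U$ and $V$ is needed only to put the result in its original form. Like the original description, the criterion refers to the optimal value and the optimal solutions of (StQP), and we make no claim that it can be checked efficiently.

The criterion also shows what separates these bounds from the doubly nonnegative bound, which is exact when $M$ is the sum of a positive semidefinite matrix and a nonnegative matrix [7]. The linear programming bounds reach $\nu(Q)$ precisely when, at every optimal solution $x$, the principal submatrix of $M$ indexed by $\{j:(Mx)_j=0\}$ is itself componentwise nonnegative.
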